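# Selecting Model Complexity: A Short Proof of the Buescher–Kumar Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Buescher and Kumar avoid overfitting by drawing up a list of simple models from one part of a sample and letting the other part choose among them. They showed that this method learns a nested class when the models and losses are bounded and, within each level of the class, empirical distances converge uniformly to true distances. We give a short, self-contained proof of their theorem, including its uniformity over distributions of equal complexity, with the procedure and sample sizes unchanged. The proof cites no concentration inequality and never shows that any model's error is estimated accurately. Instead, it rules out each poor model by applying Markov's inequality to a single product.

## 1 Introduction

Imagine that several curves have been proposed for a noisy process, and that we keep the one that best predicts some fresh observations. The usual justification for this choice is that the observations measure the error of every curve accurately. That is more than we need. It is enough that one of the curves is good and that a poor curve has very little chance of outscoring it.

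In this paper, we use this remark to simplify the proof of the main result of Buescher and Kumar ([1], Theorem 4.1). Their procedure selects a model, or "hypothesis," from a finite list called a simple empirical cover. Their analysis of the selection rests on a lemma about estimating many errors at once, which in turn rests on Hoeffding's inequality.

We replace both by a bet. A gambler backs a poor hypothesis against a good one, staking a fraction $t$ of his fortune at each of $\ell$ sample points. On average, a unit fortune shrinks to at most $(1-t^2)^{\ell}$. If the poor hypothesis is selected, however, at least $(1-t^2)^{\ell/2}$ remains. The ratio of these two numbers bounds the probability of that selection.

Section 2 fixes the meaning of learning. Section 3 reviews earlier arguments and the sources of our ideas. Section 4 states the procedure and the theorem, and the proofs are in the Appendix.

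## 2 Learning

We work in the framework of [1]. Let $X$ be a set, let $Y\subseteq\mathbb R^q$, and let $\|\cdot\|$ be any norm on $\mathbb R^q$. A *labeled sample* $\tilde s(m)$ consists of $m$ independent points $(x_i,y_i)$ with common distribution $P$, an unknown member of a family $\mathcal P$ of distributions on $X\times Y$. We write $\tilde x(n)=(x_1,\dots,x_n)$. For a nonempty class $\mathcal H$ of hypotheses $h:X\to\mathbb R^q$, put

$$
\operatorname{err}(P,h)=E_P\|h(x)-y\|,\qquad \operatorname{opt}(P,\mathcal H)=\inf_{h\in\mathcal H}\operatorname{err}(P,h).
$$

As in [1], all functions and selections are taken to be measurable.

**Definition 2.1.** A map $g$ from labeled samples to $\mathcal H$ *nonuniformly learns* $(\mathcal P,\mathcal H)$ if, for every $\epsilon>0$ and $P\in\mathcal P$,

$$
P^m\big[\operatorname{err}(P,g[\tilde s(m)])>\operatorname{opt}(P,\mathcal H)+\epsilon\big]\to0\quad\text{as } m\to\infty .
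$$

It learns *uniformly over* $\mathcal Q\subseteq\mathcal P$ if, for every $\epsilon>0$, this convergence is uniform in $P\in\mathcal Q$.

Throughout, $\mathcal H$ is *nested*: it is the union of given classes $\mathcal H^1\subseteq\mathcal H^2\subseteq\cdots$. The distributions of complexity at most $j$ form the set

$$
\mathcal P_j=\{P\in\mathcal P:\operatorname{opt}(P,\mathcal H^j)=\operatorname{opt}(P,\mathcal H)\}.
$$

## 3 The Problem of Selecting from a Cover

Simple empirical covers are treated in [1], in the journal paper [2] and, for classification, in Chapter 18 of [3]. Lugosi and Nobel ([4]) combine empirical covers with complexity penalties. Hopkins, Kane, Lovett, and Mahajan ([5]) use a closely related two-stage scheme to give a very short reduction of agnostic learning to realizable learning.

The arguments in [1] and [5] are the simplest we know, and they are the ones with which we compare ours. Each has two parts. The first shows that the cover probably contains a good hypothesis. This is an application of the triangle inequality, which we take from [1] along with the construction of the cover.

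The second part shows that the selected hypothesis is nearly as good. It is brief in print because its main step is quoted. Written out, it bounds a moment generating function and optimizes a parameter to obtain Hoeffding's inequality ([6]). It then applies that inequality to both tails for every candidate, sums over the candidates, and passes from accurate estimates to a nearly optimal selection. Of these steps, we retain only the sum over the candidates. The others are replaced by the two displays (A.2) and (A.3).

The tools in these displays are known. Comparing each poor hypothesis with a single good one is standard in work on fast rates; see Mehta and Williamson ([7]). Betting a fixed fraction goes back to Kelly ([8]). Lower bounds on a gambler's fortune are central to Orabona and Pál ([9]), and Waudby-Smith and Ramdas ([10]) use such fortunes to obtain confidence bounds. The tail bound that results is a special case of Theorem 1 of [6], and (A.3) is a form of the convexity step used there. Our contribution is the observation that this one case, which has an algebraic proof with nothing to optimize, gives the theorem of [1] with no loss in its constants.

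## 4 Learning with a Simple Empirical Cover

We begin with the conditions and the procedure of [1].

**Assumption 4.1.** *There are constants $B,\lambda>0$ such that $\|h(x)\|<B$ and $\|h(x)-y\|\le\lambda$ whenever $h\in\mathcal H$, $x\in X$, and $y\in Y$.*

The empirical distance between two hypotheses, and its largest deviation from the true distance on $\mathcal H^k$, are

$$
\rho_n(h,h')=\frac1n\sum_{i=1}^n\|h(x_i)-h'(x_i)\|,\qquad
D_n^k=\sup_{h,h'\in\mathcal H^k}\big|E_P\|h-h'\|-\rho_n(h,h')\big| .
$$

**Definition 4.1.** The empirical estimates *converge simultaneously over* $(\mathcal P,(\mathcal H^k)^\Delta)$ if $\sup_{P\in\mathcal P}P^n[D_n^k>\epsilon]\to0$ for every $\epsilon>0$.

**Definition 4.2.** Let $M\ge1$ and $\tau>0$. A set $\mathcal A\subseteq\mathcal H$ is an *$M$-simple empirical $\tau$-cover* based on $\tilde x(n)$ if, for every $j$ and $h\in\mathcal H^j$, some $a\in\mathcal A\cap\mathcal H^{\lceil Mj\rceil}$ has $\rho_n(a,h)<\tau$.

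The next lemma, from [1], is needed only to see that the procedure can be carried out.

**Lemma 4.1.** *Under Assumption 4.1, every $\tilde x(n)$ admits such a cover with at most $\lceil2Bq/\tau\rceil^{nq}$ members.*

**Proof:** The construction is in Section A.1.

**Procedure 4.1.** *The rule $g_{\rm sec}$ of Buescher and Kumar.*

Fix $M\ge1$ and positive sequences $\tau_n,\mu_n,\nu_n$ decreasing to zero, and put $H(n)=\lceil2Bq/\tau_n\rceil^{nq}$. Given $\tilde s(m)$:

1. Take the largest $n\ge1$ for which $\ell=m-n$ satisfies
$$
\ell\ge\frac{\lambda^2}{2\mu_n^2}\ln\frac{2H(n)}{\nu_n}. \tag{4.1}
$$
2. From $\tilde x(n)$ alone, form an $M$-simple empirical $\tau_n$-cover $\mathcal A$ with at most $H(n)$ members.
3. Return any $c\in\mathcal A$ that minimizes $\sum_{i=n+1}^m\|c(x_i)-y_i\|$.

Each fixed $n$ satisfies (4.1) for all large $m$. Hence the procedure is defined for large $m$, and $n\to\infty$ with $m$.

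### 4.1 The case of 0/1-valued hypotheses

The idea is easiest to see when labels and hypotheses are 0/1-valued and the error is the probability of a mistake. The general proof does not depend on this subsection.

Fix hypotheses $a$ and $c$ with $\operatorname{err}(P,c)>\operatorname{err}(P,a)+t$, where $0<t<1$. Among $\ell$ fresh points, let $U$ count those at which only $c$ is right, and let $V$ count those at which only $a$ is right. The fortune of a gambler who backs $c$ is

$$
W=(1+t)^U(1-t)^V .
$$

Each point contributes an independent factor with mean less than $1-t^2$, so $EW\le(1-t^2)^\ell$. If $c$ scores at least as well as $a$, then $V\le U$, and every lost bet can be paired with a won bet. In that event $W\ge(1-t^2)^V\ge(1-t^2)^{\ell/2}$. By Markov's inequality, the event has probability at most $(1-t^2)^{\ell/2}$.

### 4.2 The general case

For general bounded losses, the inequality between arithmetic and geometric means takes the place of the pairing. We obtain Theorem 4.1 of [1], together with the stronger property stated after it there.

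**Theorem 4.1.** [Buescher and Kumar] *Let $\mathcal H$ be nested and satisfy Assumption 4.1, and suppose that the empirical estimates converge simultaneously over $(\mathcal P,(\mathcal H^k)^\Delta)$ for every $k$. Then $g_{\rm sec}$ nonuniformly learns $(\mathcal P,\mathcal H)$, and it learns uniformly over each $\mathcal P_j$.*

**Proof:** The complete argument is in Section A.2.

The proof in [1] asserts that every $P\in\mathcal P$ lies in some $\mathcal P_j$, which need not be so. Let $x$ equal the positive integer $i$ with probability $2^{-i}$, let $y=1$ always, and let $\mathcal H^j$ consist of the indicators of subsets of $\{1,\dots,j\}$. These classes are finite, so the conditions of the theorem hold. Yet $\operatorname{opt}(P,\mathcal H^j)=2^{-j}$, while $\operatorname{opt}(P,\mathcal H)=0$. The slip is easily repaired by allowing $j$ to depend on $\epsilon$, as we do.

## 5 Concluding Remarks

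The Buescher–Kumar theorem follows from the triangle inequality, the inequality between the means of two numbers, and Markov's inequality summed over the cover. These tools cost nothing in precision. Our proof shows that Step 3 adds at most $2\mu_n$ to the error, except with probability $\nu_n/2$. The estimation lemma of [1] yields the same $2\mu_n$, except with probability $\nu_n$.

## Appendix

### A.1 Proof of Lemma 4.1

Use coordinates on $\mathbb R^q$ for which $\max_r|v_r|\le\|v\|\le\sum_r|v_r|$. The standard coordinates serve for every $p$-norm. For any other norm, take a basis of unit vectors with the largest absolute determinant. The left inequality is then Cramer's rule and the right one is the triangle inequality. (This is Auerbach's lemma.)

Divide $[-B,B)$ into $\lceil2Bq/\tau\rceil$ half-open intervals of equal length. Group the hypotheses according to which interval contains each of the $nq$ coordinates of $h(x_1),\dots,h(x_n)$. There are at most $\lceil2Bq/\tau\rceil^{nq}$ groups, and two members of one group have empirical distance less than $\tau$. From each nonempty group, choose a member of $\mathcal H^{\lceil Mj_0\rceil}$, where $\mathcal H^{j_0}$ is the first class that meets the group. Any $h\in\mathcal H^j$ in that group has $j\ge j_0$, so the chosen hypotheses form the required cover. $\square$

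### A.2 Proof of Theorem 4.1

Take $m$ so large that $\nu_n\le1$, and hence $\ell\ge1$. Fix $P\in\mathcal P$ and $h\in\mathcal H^j$, put $k=\lceil Mj\rceil$, and abbreviate $\operatorname{err}(P,\cdot)$ to $\operatorname{err}(\cdot)$. Condition on the first $n$ points. This fixes $\mathcal A$ and some $a\in\mathcal A\cap\mathcal H^k$ with $\rho_n(a,h)<\tau_n$. By the triangle inequality,

$$
\operatorname{err}(a)\le\operatorname{err}(h)+E_P\|a-h\|\le\operatorname{err}(h)+\tau_n+D_n^k. \tag{A.1}
$$

Put $t=2\mu_n/\lambda$, and consider any $c\in\mathcal A$ with $\operatorname{err}(c)>\operatorname{err}(a)+2\mu_n$. Errors lie in $[0,\lambda]$, so such a $c$ exists only if $t<1$. The $\ell$ variables

$$
Z_i=\frac{\|a(x_i)-y_i\|-\|c(x_i)-y_i\|}{\lambda},\qquad n<i\le m,
$$

are independent, lie in $[-1,1]$, and have mean less than $-t$. The positive variable $W=\prod_i(1+tZ_i)$ therefore has

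$$
EW\le(1-t^2)^\ell. \tag{A.2}
$$

If Step 3 returns $c$, then $S=\sum_iZ_i\ge0$. Each factor $1+tZ_i$ is the arithmetic mean of $1+t$ and $1-t$ with weights $(1+Z_i)/2$ and $(1-Z_i)/2$, so it is at least the corresponding geometric mean. Thus, when $c$ is returned,

$$
W\ge(1+t)^{(\ell+S)/2}(1-t)^{(\ell-S)/2}\ge(1-t^2)^{\ell/2}. \tag{A.3}
$$

By Markov's inequality and (4.1), $c$ is returned with probability at most

$$
(1-t^2)^{\ell/2}\le e^{-2\ell\mu_n^2/\lambda^2}\le\frac{\nu_n}{2H(n)} .
$$

There are at most $H(n)$ such $c$. Summing over them, using (A.1), and averaging over the first $n$ points gives

$$
P^m\big[\operatorname{err}(g_{\rm sec})>\operatorname{err}(h)+\tau_n+2\mu_n+D_n^k\big]\le\nu_n/2. \tag{A.4}
$$

Given $\epsilon>0$, choose $j$ and $h\in\mathcal H^j$ with $\operatorname{err}(h)\le\operatorname{opt}(P,\mathcal H)+\epsilon$. Once $\tau_n+2\mu_n\le\epsilon$, (A.4) yields

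$$
P^m\big[\operatorname{err}(g_{\rm sec})>\operatorname{opt}(P,\mathcal H)+3\epsilon\big]\le\frac{\nu_n}2+P^n\big[D_n^{\lceil Mj\rceil}>\epsilon\big].
$$

For fixed $j$, the right side tends to zero uniformly in $P\in\mathcal P$. This proves nonuniform learning. On $\mathcal P_j$ the same $j$ serves for every $P$, so the learning is uniform there. $\square$
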